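# Completeness for Heap Semantics in First-order Abstract Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hóu and Tiu gave a cut-free labelled calculus for the abstract semantics of their first-order abstract separation logic, FOASL. Concrete semantics were only approximated by sound theories, and no theory was found for the heap composition rule HC. We turn these approximations into completeness theorems for the same calculus.

First, eleven formulae in the original vocabulary make it strongly complete for heap models, whose worlds are possibly infinite partial functions composed by disjoint union. Second, for any class of models with infinite domains over a finite signature, one added sentence makes the calculus sound and complete if and only if the valid sentences of the class are recursively enumerable. This sentence uses auxiliary predicates, and for classes of heap models it needs only the abstract points-to predicate. It can be chosen so that cut-free derivations polynomially simulate any given proof system for the class.

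Finally, we give two lower bounds for the ordinary language of separation logic with uninterpreted predicates. Without auxiliary symbols, neither a finite theory true in Reynolds's model nor finitely many schemata valid in all heap models makes the calculus complete for heap models.

## 1 Introduction

Separation logic (SL) describes memory with the connectives $*$ and $\mathbin{-\!*}$ and the points-to predicate $\mapsto$ [2]. Its proof theory has an abstract side, where worlds form a partial monoid, and a concrete side, where they are heaps. Validity over finite heaps is not recursively enumerable (r.e.) [3,4], so no effective calculus is complete for Reynolds's semantics.

Hóu and Tiu [1] proposed to fix one calculus, $LS_{FOASL}$, and to describe each concrete semantics by a theory. Their main theorem is completeness for the abstract semantics. For concrete semantics they prove only that their theories are sound. They also leave out the rule HC of [5], which says that two heaps either compose or share an address, and they suggest that it exceeds the expressive power of their logic.

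Other completeness results change the calculus or the language to suit the semantics. For propositional logics, Brotherston and Villard add nominals [8], while Hóu et al. [6] and Docherty and Pym [7] add a rule for each frame axiom. Demri, Lozes and Mansutti axiomatise quantifier-free SL without labels or nominals [9]. For full first-order SL, de Boer, Hiep and de Gouw use annotated assertions and definable heaps [10]. The closest result to ours is due to de Boer and Hiep [11], who completely axiomatise the set-theoretic interpretation of the connectives in a hybrid extension of SL.

In this paper we determine how far the programme of [1] reaches. Our main result, Theorem 3, concerns an arbitrary class of FOASL models with infinite domains over a finite signature. *If the class has any sound and complete effective proof system, then $LS_{FOASL}$ with one added sentence is such a system, and its cut-free derivations are at most polynomially longer.* For classes of heap models, the only auxiliary symbol needed is the abstract points-to predicate $\leadsto$ of [1]. For the class of all heap models we give a short explicit theory, which includes a formula for HC.

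We then ask whether auxiliary symbols are needed at all. Theorems 4 and 5 show that the two natural alternatives fail. So HC can be expressed in FOASL, but it cannot be replaced by finitely many ordinary SL sentences true in Reynolds's model, or by finitely many schemata valid in all heap models. To our knowledge, neither lower bound was known.

Several of the methods are inherited. Naming worlds is the idea of hybrid logic [8,11]. Finite axiomatisation through a satisfaction predicate is due to Kleene [12] and to Craig and Vaught [13]; we adapt it to cut-free labelled derivations and eliminate its predicates in favour of $\leadsto$. Theorem 4 uses an expressiveness result of [4], and its counter-model was suggested by the branching systems of models of arithmetic in [17]. Theorem 5 adapts Monk's Ramsey argument [15] and the use of cliques in relativised representations [16].

Sections 2 and 3 recall the logic and the calculus and prove strong completeness for the abstract semantics. Section 4 treats heap models, Section 5 proves the main result, and Section 6 gives the lower bounds. The longer proofs are in the appendices.

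## 2 First-order Abstract Separation Logic

Signatures are countable, and terms are constants or variables. The formulae are

$$A::=\top^*\mid\bot\mid p(\vec t)\mid s\leadsto\vec t\mid s=t\mid A\to A\mid A*A\mid A\mathbin{-\!*}A\mid\Diamond A\mid\exists x.A .$$

The other classical connectives and $\Box$ are abbreviations. We put $A\mathbin{-\!\circledast}B:=\neg(A\mathbin{-\!*}\neg B)$.

A *separation algebra* is a cancellative partial commutative monoid $(H,\circ,\epsilon)$ with the following properties.

- *Indivisible unit:* $h_1\circ h_2=\epsilon$ implies $h_1=\epsilon$.
- *Disjointness:* $h\circ h$ is defined only if $h=\epsilon$.
- *Cross-split:* if $h_1\circ h_2=h_3\circ h_4$ is defined, there are $h_{13},h_{14},h_{23},h_{24}$ with $h_i=h_{i3}\circ h_{i4}$ for $i=1,2$ and $h_j=h_{1j}\circ h_{2j}$ for $j=3,4$.

We call $g$ a *part* of $h$ if $g\circ g'=h$ for some $g'$.

A *model* consists of a separation algebra of worlds, a non-empty domain $D$, and an interpretation of the symbols. Each $k$-ary abstract points-to predicate is interpreted by a total function $f:D^k\to H$. At a world $h$:

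- $\top^*$ holds iff $h=\epsilon$;
- $s\leadsto\vec t$ holds iff $h=f(s,\vec t)$;
- $A*B$ holds iff $h=h_1\circ h_2$ for some $h_1\Vdash A$ and $h_2\Vdash B$;
- $A\mathbin{-\!*}B$ holds iff $h\circ h_1\Vdash B$ whenever $h_1\Vdash A$ and $h\circ h_1$ is defined;
- $\Diamond A$ holds iff $A$ holds at some world.

The remaining clauses are classical. A formula is *true* in a model if it holds at every world under every valuation. It is *valid* in a class if it is true in each member.

One point in [1] needs repair. Its semantic clause makes predicates independent of the world, whereas its counter-model and its treatment of $\mapsto$ let them vary. The calculus is sound for the second reading, so it cannot derive $\Diamond p(c)\to p(c)$. We therefore allow both *flexible* and *rigid* predicates. For each rigid $p$, the *rigidity sentence* $\forall\vec x.(\Diamond p(\vec x)\to p(\vec x))$ is always available as an assumption.

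A model is also a two-sorted first-order structure, and the clauses above are first-order. Compactness and elementary submodels refer to this view. We identify isomorphic models.

**Definition 1 (Heap model).** Let $\mapsto$ be a flexible binary predicate and $nil$ a constant. A model is a *heap model* if there is a set $Loc\subseteq D\setminus\{nil\}$ of addresses such that:

1. Worlds are partial functions $Loc\rightharpoonup D$. Two worlds compose iff their domains are disjoint, and their composition is their union.
2. Every singleton $[a\mapsto b]$ with $a\in Loc$ is a world, and deleting a cell from a world gives a world.
3. The formula $a\mapsto b$ holds exactly at the world $[a\mapsto b]$, and nowhere if $a\notin Loc$.
4. No world has domain $Loc$.

Thus all finite heaps are worlds, and $Loc$ is infinite. In *Reynolds's model* $\mathcal R$ we take $D=\mathbb N$, $nil=0$, $Loc=\mathbb N\setminus\{0\}$, and only the finite heaps.

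Write $x\hookrightarrow y$ for $(x\mapsto y)*\top$. In any model, put $gr(h)=\{(a,b)\mid h\Vdash a\hookrightarrow b\}$. Heap models satisfy two first-order conditions:

- **(HC)** If $gr(h_1)$ and $gr(h_2)$ have disjoint domains, then $h_1\circ h_2$ is defined.
- **(Ext)** If $gr(h_1)=gr(h_2)$, then $h_1=h_2$.

## 3 The Labelled Calculus and its Counter-models

A sequent is a finite set of *items*: relational atoms $(l_1,l_2\triangleright l_0)$, antecedent formulae $+l:A$, and succedent formulae $-l:A$. Labels are label variables or $\epsilon$, and $l_1\sim l_2$ abbreviates $(\epsilon,l_1\triangleright l_2)$. A sequent is *closed* if it contains both $+l:A$ and $-l:A$ (rule $id$), or $+l:\bot$, or $-\epsilon:\top^*$.

The table gives the other rules of $LS_{FOASL}$, read upwards. Principal items are kept, "or" separates premises, and primed labels and variables are fresh. There is no cut rule.

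| Rule | Given | Add |
|---|---|---|
| $\top^*L$ | $+l:\top^*$ | $l\sim\epsilon$ |
| $\to L$ | $+l:A\to B$ | $-l:A$ or $+l:B$ |
| $\to R$ | $-l:A\to B$ | $+l:A,\ -l:B$ |
| $*L$ | $+l:A*B$ | $(l',l''\triangleright l),\ +l':A,\ +l'':B$ |
| $*R$ | $-l:A*B,\ (l_1,l_2\triangleright l)$ | $-l_1:A$ or $-l_2:B$ |
| $\mathbin{-\!*}L$ | $+l:A\mathbin{-\!*}B,\ (l_1,l\triangleright l_2)$ | $-l_1:A$ or $+l_2:B$ |
| $\mathbin{-\!*}R$ | $-l:A\mathbin{-\!*}B$ | $(l',l\triangleright l''),\ +l':A,\ -l'':B$ |
| $\exists L$ | $+l:\exists x.A(x)$ | $+l:A(x')$ |
| $\exists R$ | $-l:\exists x.A(x)$ | $-l:A(t)$ |
| $\Diamond L$ | $+l:\Diamond A$ | $+l':A$ |
| $\Diamond R$ | $-l:\Diamond A$ | $-l_1:A$ |
| $=_1$, $\sim_1$ | | $+l:t=t$, respectively $l\sim l$ |
| $=_2$, $\sim_2$ | an item, and $+l:s=t$ or $l_1\sim l_2$ | that item with some occurrences of $s$ replaced by $t$, or of $l_1$ by $l_2$ |
| $\leadsto_1$ | | $+l':s\leadsto\vec t$ |
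| $\leadsto_2$ | $+l_1:s\leadsto\vec t,\ +l_2:s\leadsto\vec t$ | $l_1\sim l_2$ |
| $E$ | $(l_1,l_2\triangleright l_0)$ | $(l_2,l_1\triangleright l_0)$ |
| $A$ | $(l_1,l_2\triangleright l_0),\ (l_3,l_4\triangleright l_1)$ | $(l_3,l'\triangleright l_0),\ (l_2,l_4\triangleright l')$ |
| $P$ | $(l_1,l_2\triangleright l_0),\ (l_1,l_2\triangleright l_3)$ | $l_0\sim l_3$ |
| $C$ | $(l_1,l_2\triangleright l_0),\ (l_1,l_3\triangleright l_0)$ | $l_2\sim l_3$ |
| $D$ | $(l_1,l_1\triangleright l_2)$ | $l_1\sim\epsilon$ |
| $CS$ | $(l_1,l_2\triangleright l_0),\ (l_3,l_4\triangleright l_0)$ | $(l'_{i3},l'_{i4}\triangleright l_i)$ for $i=1,2$, and $(l'_{1j},l'_{2j}\triangleright l_j)$ for $j=3,4$ |

For a set $T$ of sentences, $T\vdash F$ means that some sequent

$$+l:\Box A_1,\ \dots,\ +l:\Box A_r,\ -l:F$$

is derivable, where $l$ is a label variable and each $A_i$ is in $T$ or is a rigidity sentence.

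As a tool for Section 6, we write $\vdash^+$ for derivability with two further rules. Both apply to any labels $l_1,l_2$.

- **HC:** add $(l_1,l_2\triangleright l')$, or add $+l_1:x'\hookrightarrow y'$ and $+l_2:x'\hookrightarrow z'$.
- **Ext:** add $l_1\sim l_2$, or add $+l_1:x'\hookrightarrow y'$ and $-l_2:x'\hookrightarrow y'$, or add these two items with opposite signs.

The following theorem is the completeness theorem of [1], repaired as above and extended to theories. The argument is the standard one.

**Theorem 1 (Strong completeness).** *$T\vdash F$ iff $F$ is true in all models of $T$. Likewise, $T\vdash^+F$ iff $F$ is true in all models of $T$ that satisfy (HC) and (Ext).*

*Proof.* A model, a valuation and a mapping of labels to worlds *falsify* a sequent if they make its relational atoms and $+$ items true and its $-$ items false. Every rule preserves falsifiability upwards to some premise, and closed sequents are not falsifiable. This gives soundness.

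For completeness, build a search tree from $-l:F$, stopping at closed sequents. Along each branch, apply every applicable rule instance eventually, and eventually add $+l:\Box A$ for every assumption $A$. If the tree is finite, move the finitely many added assumptions to the root. They are sentences labelled $l$, so no freshness condition is affected, and we obtain a derivation.

Otherwise König's lemma gives an infinite branch. Consider the set of its items. By $\sim_1$ and $\sim_2$, the relation $\sim$ is a congruence on labels. By $=_1$ and $=_2$, the occurrence of $+l:s=t$ does not depend on $l$ and defines a congruence on terms. Let $H$ and $D$ be the two quotients.

Put $[l_1]\circ[l_2]=[l_0]$ when $(l_1,l_2\triangleright l_0)$ occurs. Rule $P$ makes this a partial function. Rules $\sim_1,E,A,C,D,CS$ give identity, commutativity, associativity, cancellativity, disjointness and cross-split. If $h_1\circ h_2=\epsilon$, then $h_1\circ(h_1\circ h_2)$ is defined, hence so is $h_1\circ h_1$, and $h_1=\epsilon$.

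Make a predicate atom true at $[l]$ iff it occurs there with sign $+$. By $\leadsto_1$ and $\leadsto_2$, each abstract points-to predicate then describes a total function. Induction on formulae shows that $+$ items are true and $-$ items are false. The base cases hold because no sequent on the branch is closed, and each inductive case is the corresponding row of the table.

We have obtained a model of $T$ that respects rigidity and refutes $F$. If the rules HC and Ext were used, their alternatives give (HC) and (Ext). ∎

## 4 A Complete Theory for $\mapsto$

The *cell theory* $\mathcal C$ consists of the universal closures of the following formulae.

1. $x\mapsto y\to\neg\top^*$
2. $x\mapsto y\to\neg(\neg\top^* *\neg\top^*)$
3. $(x\mapsto y)*(x'\mapsto y')\to x\ne x'$
4. $x\mapsto y\land x'\mapsto y'\to x=x'\land y=y'$
5. $\exists x\forall y.\neg((x\mapsto y)\mathbin{-\!*}\bot)$
6. $\neg(nil\mapsto y)$
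7. $\Diamond(x\mapsto y)\to\Diamond(x\mapsto z)$

**Lemma 1.** *The heap models are exactly the models of $\mathcal C$ that satisfy (HC) and (Ext).*

*Proof.* Heap models clearly have these properties. Conversely, let $Loc$ be the set of $a$ such that $a\mapsto b$ holds somewhere for some $b$. Formula 6 excludes $nil$. Formula 1 and the indivisible unit give $gr(\epsilon)=\emptyset$. If $c\Vdash a\mapsto b$, then $gr(c)=\{(a,b)\}$ by Formulae 1, 2 and 4. Call such a world $c$ a cell.

Let $h=h_1\circ h_2$. If a cell is a part of $h$, cross-split divides it into a part of $h_1$ and a part of $h_2$. By Formula 2, one of these is $\epsilon$. Hence $gr(h)=gr(h_1)\cup gr(h_2)$. A cell in $h_1$ composes with any cell in $h_2$, so the two graphs have disjoint domains by Formula 3.

Apply this to a decomposition $h=c\circ g$ with $c$ a cell. It shows that $gr(h)$ is a function and that deleting a cell from it gives the graph of a world.

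By (Ext), $gr$ is injective. By (HC), worlds with disjoint domains compose. Formula 7 supplies all singletons, and Formula 5 supplies an address outside each graph. So $gr$ is an isomorphism onto a heap model. ∎

It remains to express (HC) and (Ext). The theory of [1] makes the binary predicate $\leadsto$ agree with $\mapsto$ at addresses. At $nil$ it is unconstrained, so we can use it to name heaps. Put

$$\langle z\rangle:=nil\leadsto z,\qquad @_zA:=\Diamond(\langle z\rangle\land A).$$

For each $z$, the formula $\langle z\rangle$ holds at exactly one world. Let $\Theta_0$ be $\mathcal C$ together with the universal closures of:

8. $x\mapsto y\to x\leadsto y$
9. $\exists z.\langle z\rangle$
10. $\Diamond(\langle z\rangle*\langle z'\rangle)\lor\exists x,y,y'.(@_z(x\hookrightarrow y)\land @_{z'}(x\hookrightarrow y'))$
11. $\forall x,y.(@_z(x\hookrightarrow y)\leftrightarrow @_{z'}(x\hookrightarrow y))\to @_z\langle z'\rangle$

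Formulae 1–6 and 8 come from [1]. Formula 10 is the missing theory for HC.

Every countable heap model, including $\mathcal R$, expands to a model of $\Theta_0$. Indeed, take any surjection $\nu:D\to H$, and put $f(a,b)=[a\mapsto b]$ for $a\in Loc$ and $f(a,b)=\nu(b)$ otherwise.

**Theorem 2 (Completeness for heap models).** *Suppose the binary predicate $\leadsto$ occurs in neither $T$ nor $F$. Then $F$ is true in all heap models of $T$ iff $T\cup\Theta_0\vdash F$.*

*Proof.* In a model of $\Theta_0$ every world has a name, so Formulae 10 and 11 give (HC) and (Ext). Such a model is a heap model by Lemma 1, and completeness follows from Theorem 1.

Conversely, suppose a heap model of $T$ refutes $F$. A countable elementary submodel also refutes $F$, and it is a heap model by Lemma 1. It expands to a model of $T\cup\Theta_0$, so $T\cup\Theta_0\nvdash F$. ∎

## 5 One Sentence for Each Effective Semantics

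Fix a finite signature $\Sigma$. Following Cook and Reckhow [14], a *proof system* is a polynomial-time function $\mathcal P$ from binary strings to $\Sigma$-sentences. The string $w$ is a proof of the *theorem* $\mathcal P(w)$. Every non-empty r.e. set of sentences is the set of theorems of a proof system.

**Lemma 2.** *For every proof system $\mathcal P$ there is a sentence $\Theta$, over $\Sigma$ and finitely many new flexible predicates, such that:*

*(a) every model with infinite domain in which all theorems of $\mathcal P$ are true expands to a model of $\Theta$;*

*(b) from $w$ one can compute, in polynomial time, a cut-free derivation of $\Theta\vdash\mathcal P(w)$.*

The proof is in Appendix A. The next lemma removes the new predicates from heap models.

**Lemma 3.** *Consider a countable heap model whose signature omits the binary $\leadsto$.*

*(a) For finitely many flexible predicates $q$, there are rigid relations $Mem$ and $R_q$ such that each $q(\vec t)$ is equivalent to*

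$$\exists z.\big(\forall x,y.(x\hookrightarrow y\leftrightarrow Mem(z,x,y))\land R_q(z,\vec t)\big).$$

*(b) For finitely many rigid relations $R$ of positive arity, there are addresses $a^R_i$ and an expansion satisfying $\Theta_0$ in which each $R(t_1,\dots,t_k)$ is equivalent to*

$$\exists z,z'.\big(z\ne z'\land\Diamond(\langle z\rangle\land\langle z'\rangle\land(a^R_1\mapsto t_1*\dots*a^R_k\mapsto t_k))\big).$$

*Proof.* Both $D$ and $H$ are countably infinite. For (a), fix a bijection $e:D\to H$. Let $Mem(z,x,y)$ mean $e(z)(x)=y$, and let $R_q(z,\vec t)$ mean $e(z)\Vdash q(\vec t)$.

For (b), choose all the $a_i^R$ distinct. Then different pairs $(R,\vec t)$ give different heaps $[a^R_1\mapsto t_1,\dots,a^R_k\mapsto t_k]$. Choose the surjection $\nu$ of Section 4 so that such a heap has two names when $R(\vec t)$ holds, and every other heap has one. ∎

**Theorem 3 (Completeness for effective semantics).** *Let $\mathcal K$ be a class of models with infinite domains over a finite signature $\Sigma$. The following are equivalent.*

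*(i) The set of $\Sigma$-sentences valid in $\mathcal K$ is r.e.*

*(ii) There is a sentence $\Theta$, possibly with auxiliary predicates, such that a $\Sigma$-sentence $F$ is valid in $\mathcal K$ iff $\Theta\vdash F$.*

*Given any sound and complete proof system for $\mathcal K$, we can choose $\Theta$ so that its proofs translate in polynomial time into cut-free derivations from $\Theta$. If $\mathcal K$ consists of heap models and $\Sigma$ omits the binary $\leadsto$, we can also make this predicate the only auxiliary symbol.*

*Proof.* Derivability from one sentence is r.e., so (ii) implies (i).

Assume (i), and apply Lemma 2 to a proof system whose theorems are the sentences valid in $\mathcal K$. Part (b) gives completeness and the translation. If $\Theta\vdash F$, then $F$ is valid in $\mathcal K$ by part (a) and Theorem 1.

Now let $\mathcal K$ consist of heap models. In $\Theta$, replace each new predicate by its definition in Lemma 3(a). Then replace $Mem$ and the $R_q$ by their definitions in Lemma 3(b), with variables $\vec a$ for the addresses. Call the result $\Theta^*(\vec a)$, and put

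$$\Theta'=\bigwedge\Theta_0\land\exists\vec a.\Box\Theta^*(\vec a).$$

Substituting formulae for predicates preserves derivations, because $id$ applies to arbitrary formulae. So after a bounded number of steps that introduce $\vec a$, each derivation from $\Theta$ becomes a derivation from $\Theta'$. The substituted formulae are fixed, so the size remains polynomial.

By Lemmas 2(a) and 3, every countable heap model of the theorems of $\mathcal P$ expands to a model of $\Theta'$. Every member of $\mathcal K$ has a countable elementary submodel of this kind. This gives soundness. ∎

Condition (i) holds whenever $\mathcal K$ is defined by an r.e. set of two-sorted first-order sentences. Examples are heap models with comprehension schemata, and heap models with inductive predicates under Henkin semantics, where induction is required for definable properties. The last paragraph of the proof also gives a statement about $\mathcal R$ itself.

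**Corollary 1.** *Over a finite signature without the binary $\leadsto$, let $\mathcal P$ be any proof system whose theorems are true in Reynolds's model. There is one sentence, true in that model for a suitable interpretation of $\leadsto$, from which $LS_{FOASL}$ polynomially simulates $\mathcal P$ without cut.*

## 6 Theories for $\mapsto$ without Names

Call a formula *plain* if it contains no abstract points-to predicate and no flexible predicate other than $\mapsto$. This is the ordinary language of SL with uninterpreted predicates, together with $\Diamond$. We examine two ways of seeking completeness for heap models within this language.

### 6.1 Finite theories

The first way is to adopt finitely many laws of Reynolds's model, as in [1]. These laws may be specific to finite heaps. Let $P$ be a rigid unary predicate, interpreted in $\mathcal R$ as the even numbers.

**Theorem 4.** *Let $T$ be a finite set of sentences over $\{\mapsto,nil,P\}$ that are true in $\mathcal R$. Some sentence $F$ over the same signature is valid in all heap models, although $T\nvdash F$.*

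The sentence $F$ follows from a single use of (HC). The proof, in Appendix B, glues two heap models along their finite heaps.

### 6.2 Axiom schemata

The second way is to adopt finitely many schemata. Assume an infinite supply of rigid predicates of every arity. A *schema* is formed like a plain formula, but may contain additional flexible predicates, called *letters*.

An *instance* is obtained by substituting plain formulae for the letters, avoiding capture, and taking the universal closure. The substituted formulae may have extra free variables. A side condition such as "$x$ is not free in $A$" is expressed by omitting $x$ from the arguments of the letter. A schema is *sound* if all its instances are valid in heap models.

We now define a family of hard sentences. Take three rigid unary predicates. Their Boolean combinations define eight disjoint *regions*, seven of which we call $Q_0,Q_1,Q_2,Q_3,Y_1,Y_2,Y_3$.

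Given $n\ge1$, Ramsey's theorem provides $N$ such that every colouring of the pairs from $\{1,\dots,N\}$ with $n$ colours has a monochromatic triangle. Take variables $d_1,\dots,d_N$ and $c_0,\dots,c_n$. For $\{i,j,k\}=\{1,2,3\}$, put

$$\begin{aligned}
B_i^p&:=\forall x.(Q_i(x)\to x\hookrightarrow d_p)\land\forall x,y.(x\hookrightarrow y\to Q_i(x)\lor Y_i(x)),\\
B_i&:=B_i^1\lor\dots\lor B_i^N,\\
W_a&:=\big(\forall x.(Q_0(x)\to x\hookrightarrow c_a)\big)\mathbin{-\!\circledast}\top,\\
E_{ij}^a&:=B_k*((B_i*B_j)\land W_a).
\end{aligned}$$

Let $\Phi_n$ be the conjunction of the following formulae, for all $p\ne q$ in $\{1,\dots,N\}$ and all $a\in\{1,\dots,n\}$.

- (R1) $\Diamond((B_1^p*B_2^p*B_3^p)\land E_{12}^0\land E_{23}^0)$
- (R2) $\Box(B_1^p*B_2^q\to W_1\lor\dots\lor W_n)$
- (R3) $\Box(E_{12}^a\land E_{23}^0\to E_{13}^a)$ and $\Box(E_{13}^a\land E_{12}^0\to E_{23}^a)$
- (R4) $\Box\neg(E_{12}^a\land E_{13}^a\land E_{23}^a)$

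Let $F_n:=\forall\vec d,\vec c.\neg\Phi_n$.

**Lemma 4.** *$F_n$ is valid in all heap models.*

*Proof.* Suppose $\Phi_n$ holds. A heap satisfying $B_i$ has its domain in $Q_i\cup Y_i$, and these three sets are disjoint. So any heaps $g_i\Vdash B_i$, for $i=1,2,3$, compose, and their union has only one such decomposition. The union satisfies $E_{ij}^a$ iff $g_i\cup g_j\Vdash W_a$.

By (R1), choose heaps $g_i^p\Vdash B_i^p$ such that $g_1^p\cup g_2^p$ and $g_2^p\cup g_3^p$ satisfy $W_0$. By (R2), give each pair $p<q$ a colour $a\geq 1$ with $g_1^p\cup g_2^q\Vdash W_a$.

The first formula of (R3), applied to $g_1^p\cup g_2^q\cup g_3^q$, gives $g_1^p\cup g_3^q\Vdash W_a$. The second, applied to $g_1^p\cup g_2^p\cup g_3^q$, then gives $g_2^p\cup g_3^q\Vdash W_a$. For a monochromatic triangle $p<q<r$, the heap $g_1^p\cup g_2^q\cup g_3^r$ therefore violates (R4). ∎

**Lemma 5.** *For each $n$ there is a model $\mathcal M_n$ of $\mathcal C$ that refutes $F_n$ and has the following property. Suppose $\mathcal C\vdash^+\sigma$ has a derivation with at most $m$ labels, in the signature without abstract points-to predicates, and $n\ge9m+3$. Then every instance of the schema $\sigma$ is true in $\mathcal M_n$.*

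The construction is in Appendix C.

**Theorem 5.** *Let $\mathcal S$ be a finite set of sound schemata. For all sufficiently large $n$, the sentence $F_n$ is valid in all heap models but is not derivable in $LS_{FOASL}$ from $\mathcal C$ and the instances of $\mathcal S$.*

*Proof.* A sound schema $\sigma$ is valid in heap models under every interpretation of its letters. Otherwise it would have a countable counter-model, and Lemma 3(a), with unused rigid predicates, would turn this into a counter-model to an instance.

Hence $\mathcal C\vdash^+\sigma$ by Theorem 1 and Lemma 1. Choose one derivation for each $\sigma\in\mathcal S$, and let $m$ bound their numbers of labels. For $n\ge9m+3$, the model $\mathcal M_n$ satisfies $\mathcal C$ and all instances of $\mathcal S$, but refutes $F_n$. Soundness and Lemma 4 finish the proof. ∎

The same models show that no Hilbert calculus for plain formulae with finitely many axiom schemata is sound and complete for heap models, provided its rules preserve truth in each FOASL model. This covers modus ponens, generalisation and the residuation rules of Boolean BI.

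## 7 Conclusion

The method of adding theories to $LS_{FOASL}$ reaches every r.e. semantics given by FOASL models with infinite domains over a finite signature. One sentence suffices, and cut-free derivations from it can be made at most polynomially longer than the proofs of any given system. For heap semantics, the abstract points-to predicate supplies all the auxiliary expressive power required, including that needed for HC.

Theorems 4 and 5 show that finite plain theories true in Reynolds's model, and finitely many sound schemata, cannot do the same. These bounds use one and three uninterpreted unary predicates respectively. They do not address the language with no such predicates, or schemata that are valid only for finite heaps.

## A Proof of Lemma 2

**The sentence.** Consider finite binary trees built from a leaf $0$ by pairing. Code $\Sigma$-formulae by trees, using fixed trees as tags and unary de Bruijn indices $v_0,v_1,\dots$ for variables. The sentence $\Theta$ is the conjunction of four finite groups of axioms.

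*Group 1: pairing.* These are $\exists x.Zero(x)$, the axiom $\forall x,y\,\exists z.Pair(x,y,z)$, and rigidity sentences for all new predicates except $Sat$.

The remaining axioms are written with tree terms and are universally closed. Each abbreviates the formula in which every non-variable tree term is replaced by a new variable, whose defining $Zero$ or $Pair$ atom is added as a hypothesis.

*Group 2: computation.* Take a deterministic polynomial-time Turing machine that maps $w$ to the postfix notation for the code of $\mathcal P(w)$. Represent a configuration by a state and two lists.

Use Horn clauses to generate all bit lists, to start the machine on any bit list, and to perform its transitions. Further clauses assemble the output tree with a stack and then conclude $Prov$ of that tree. In every clause, each variable of the head occurs in the body.

In the least model of these clauses over trees, $Prov$ holds exactly of the codes of theorems. Each computation step creates boundedly many new trees. So the forward derivation of $Prov(\ulcorner\mathcal P(w)\urcorner)$ has polynomially many steps and involves polynomially many distinct subtrees.

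*Group 3: values of terms.* These are

$$Val(v_0,(x,s),x),\qquad Val(v_i,s,x)\to Val(v_{i+1},(y,s),x),$$

and $Val(\ulcorner c\urcorner,s,c)$ for each constant $c$. The second is a single clause, in which $i$ is a variable.

*Group 4: truth.* For each atomic symbol $p$, including $=$, $\top^*$, $\bot$ and the abstract points-to predicates of $\Sigma$, take

$$Form(\ulcorner p(\vec t)\urcorner)\land\bigwedge_jVal(t_j,s,x_j)\to\big(Sat(\ulcorner p(\vec t)\urcorner,s)\leftrightarrow p(\vec x)\big).$$

Here the $t_j$ are variables ranging over codes. For each $\bullet\in\{\to,*,\mathbin{-\!*}\}$, take

$$Form(\ulcorner e\bullet e'\urcorner)\to Form(e)\land Form(e')\land\big(Sat(\ulcorner e\bullet e'\urcorner,s)\leftrightarrow(Sat(e,s)\bullet Sat(e',s))\big),$$

and take the analogous axiom for $\Diamond$. Finally, take

$$Form(\ulcorner\exists e\urcorner)\to Form(e)\land\big(Sat(\ulcorner\exists e\urcorner,s)\leftrightarrow\exists x,s'.(Pair(x,s,s')\land Sat(e,s'))\big),$$

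$$Prov(e)\to Form(e)\land Sat(e,s).$$

**Part (a).** Choose $0\in D$ and an injection $\pi:D^2\to D\setminus\{0\}$. These interpret $Zero$ and $Pair$ and embed the trees in $D$. Interpret the predicates of Group 2 by their least model over trees. The clauses remain true over $D$, since a true body forces all its variables to denote trees.

Every $s\in D$ determines an assignment. If $s=\pi(x,s')$, it is $x$ followed by the assignment of $s'$. Otherwise it is constantly $0$.

Let $Form$ hold of the codes of formulae, and let $Val$ express evaluation of coded terms. Let $Sat(e,s)$ hold at $h$ iff $e$ codes a formula that holds at $h$ under the assignment of $s$. All the axioms are then true. The last one holds because the theorems of $\mathcal P$ are true in the model.

**Part (b).** Let $F=\mathcal P(w)$. From $+l:\Box\Theta$, any axiom can be instantiated at any label in boundedly many steps. An implication whose hypotheses are present is applied by $\to L$, with its side premises closed by $id$. The rigidity sentences move atoms between labels in the same way.

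Use Group 1 and $\exists L$ to introduce one variable for each tree needed, with its defining atom. Replay the forward derivation of Group 2. This yields $Form(\ulcorner F\urcorner)$ and $+l:Sat(\ulcorner F\urcorner,s)$, where $s$ is the variable for $0$.

We close the sequent by recursion on subformula occurrences $A$ of $F$. The invariant is as follows:

- the sequent contains $Form(\ulcorner A\urcorner)$;
- it contains $Sat(\ulcorner A\urcorner,s)$ and an instance of $A$, at the same label and with opposite signs;
- a chain of $Pair$ atoms lists, in $s$, the variables that instantiate $A$.

Apply the appropriate direction of the truth axiom for $A$. This adds its right-hand side, with the sign of $Sat(\ulcorner A\urcorner,s)$. There are three cases.

- If $A$ is atomic, the required $Val$ facts follow from Group 3 in polynomially many steps, and $id$ closes the sequent.
- If its main connective is $\to$, $*$, $\mathbin{-\!*}$ or $\Diamond$, first apply $\to R$, $*L$, $\mathbin{-\!*}R$ or $\Diamond L$ to the item of the appropriate sign. Then apply the opposite rule to the other item, using the same labels. This leaves one premise for each immediate subformula, and each satisfies the invariant.
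- Suppose $A$ is existential. If the right-hand side has sign $+$, use $\exists L$ to obtain $x$ and $s'$, and use $x$ in $\exists R$ for $A$. If $A$ has sign $+$, obtain $x$ by $\exists L$, obtain $s'$ from Group 1, and use both in $\exists R$. Either way, one premise satisfying the invariant remains.

Each subformula occurrence is visited once. The derivation therefore has polynomial size and is computed in polynomial time. ∎

## B Proof of Theorem 4

We use the following theorem of Brochenin, Demri and Lozes [4]. Over finite heaps with one record field on a countably infinite set of locations, every sentence of weak second-order logic is equivalent to a sentence of SL. Weak second-order logic quantifies over finite relations.

**Coding arithmetic.** For a finite heap, let $n_i$ be the number of its cycles of length $i$. Consider the property "machine $n_1$ halts on the finitely supported sequence $n_2,n_3,\dots$". It is definable in weak second-order logic, by quantifying over a finite computation table.

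Hence a plain sentence $Halt$ expresses it in $\mathcal R$. To account for $nil$, split off the cells pointing to $nil$, and restrict quantifiers and added heaps to $Loc$.

Every sentence $S$ of arithmetic can effectively be put in the form

$$\mathsf Q_2n_2\dots\mathsf Q_rn_r.\ \text{machine }e\text{ halts on }n_2,\dots,n_r,0,0,\dots$$

Let $Cyc_i$ say that every cell lies on a cycle of length exactly $i$. Obtain $S^\flat$ from $Halt$ by prefixing $Cyc_i\mathbin{-\!\circledast}$ for an existential $n_i$ and $Cyc_i\mathbin{-\!*}$ for a universal one, in the order of the quantifiers. Outermost, prefix

$$(Cyc_1\land\text{there are exactly }e\text{ cells})\mathbin{-\!\circledast}.$$

All these antecedents are first-order formulae in $\hookrightarrow$.

An *anchor* is a world satisfying $Anc:=\forall x,y.(x\hookrightarrow y\to y=nil)$. At every anchor of $\mathcal R$, the sentence $S^\flat$ holds iff $S$ is true.

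**Two heap models.** Let $\Psi$ be the finite set of subformulae of $T\cup\{Halt\}$. Let $\Delta$ consist of the following sentences, all of which are true in $\mathcal R$.

1. The members of $T$, the sentence $P(nil)$, and sentences saying that every element other than $nil$ is an address and that $P$ and its complement are infinite.
2. Those universal closures of formulae
$$\delta(\vec x,\vec y,\vec z)\land(y_1\mapsto z_1*\dots*y_r\mapsto z_r)\to\pm A(\vec x)$$
that are true in $\mathcal R$. Here $r\ge0$, $A\in\Psi$, the formula $\pm A$ is $A$ or $\neg A$, and $\delta$ is a complete quantifier-free type in $=$, $nil$ and $P$.
3. The sentence $\Box(Anc\to S^\flat)\lor\Box(Anc\to\neg S^\flat)$ for every $S$.

Tuples of the same type are conjugate under an automorphism of $\mathcal R$. So in item 2, at least one of the two signs is always included.

Satisfaction of a fixed formula in $\mathcal R$ is arithmetical, and $\Psi$ is finite. Hence $\Delta$ is arithmetical. By Theorem 2, so is the set of $S$ for which $Anc\to S^\flat$ is true in all heap models of $\Delta$.

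This set contains only true sentences, since $\mathcal R$ is such a model. By Tarski's undefinability theorem, it omits some true $S$. Fix this $S$. By item 3, some heap model of $\Delta$ makes $S^\flat$ false at all anchors, whereas $\mathcal R$ makes it true at all anchors.

Both models contain arbitrarily large finite anchors with domain inside $P$, and others with domain outside $P$. Compactness, the Löwenheim–Skolem theorem and Lemma 1 therefore give countable heap models $\mathcal N_1,\mathcal N_2$ of $\Delta$ such that:

- in $\mathcal N_1$, all anchors satisfy $S^\flat$, and there is an infinite anchor $u_1$ with domain inside $P$;
- in $\mathcal N_2$, all anchors satisfy $\neg S^\flat$, and there is an infinite anchor $u_2$ with domain outside $P$.

By item 1, we may identify their structures $(D,nil,P)$. They then have the same finite heaps. By item 2, they agree on every formula of $\Psi$ at every finite heap, under every valuation.

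**Gluing.** Form $\mathcal G$ by identifying the finite heaps of $\mathcal N_1$ and $\mathcal N_2$ and keeping their infinite worlds separate. Two worlds compose only when they belong to a common $\mathcal N_i$ and compose there.

The finite heaps are closed under parts and composition, so this operation is well defined. The parts of any world lie in a single $\mathcal N_i$, so the separation algebra axioms are inherited.

We claim that each $A\in\Psi$ has the same value in $\mathcal G$ as in $\mathcal N_i$, at every world of $\mathcal N_i$. This follows by induction on $A$, and only two cases need comment.

- For a wand at an infinite world of $\mathcal N_i$, all extensions lie in $\mathcal N_i$. At a finite world, its value in $\mathcal G$ is the conjunction of its values in the two models, and these agree.
- For a diamond, the value in $\mathcal G$ is the disjunction of its values in the two models. These agree, because they agree at $\epsilon$.

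Thus $\mathcal G$ is a model of $T$.

At an infinite world of $\mathcal N_i$, the sentence $S^\flat$ also has the same value in $\mathcal G$ as in $\mathcal N_i$. Indeed, its prefix only passes to extensions, its antecedents depend only on graphs, and $Halt\in\Psi$.

Let $A_1$ describe the anchors with domain inside $P$, and $A_2$ those with domain outside $P$. Put

$$F:=\neg\Big(\Diamond\big(A_1\land(A_2\mathbin{-\!*}S^\flat)\big)\land\Diamond\big(A_2\land(A_1\mathbin{-\!*}\neg S^\flat)\big)\Big).$$

In a heap model, witnesses for the two diamonds would compose, and their union would satisfy both $S^\flat$ and $\neg S^\flat$. So $F$ is valid in heap models. In $\mathcal G$, the worlds $u_1$ and $u_2$ witness the two diamonds. Hence $T\nvdash F$. ∎

## C Proof of Lemma 5

**Points.** Consider finite graphs whose vertices, called *points*, have marks in $\{1,\dots,N\}$, whose edges have colours in $\{1,\dots,n\}$, and which contain no monochromatic triangle.

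These graphs have free amalgamation. So there is a countably infinite graph $U$ of the same kind with the *extension property*: for each such finite graph, every embedding of an induced subgraph into $U$ extends to the whole graph. Write $\mu(u)$ for marks and $\chi(u,u')$ for colours, and put $\chi(u,u)=0$.

**Blocks.** Let the seven named regions be countably infinite, and let $Loc$ be their union. The eighth region consists of distinct elements $nil,d_1,\dots,d_N,c_0,\dots,c_n$. All other rigid predicates are empty, and all other constants denote $nil$.

Partition each $Y_i$ into infinite pieces $Y_i^u$, for $u\in U$, and one further infinite *spare* piece. A *block* is a constant function of one of two kinds.

- The *vertex block* $(i,u)$, for $i\in\{1,2,3\}$ and $u\in U$, has domain $Q_i\cup Y_i^u$ and value $d_{\mu(u)}$.
- The *edge block* with ends $(i,u)$ and $(j,u')$ exists when $i\ne j$ and $u,u'$ are equal or adjacent. It has value $c_{\chi(u,u')}$. Its domain consists of $Q_0$ and all $Y_k^w$ such that $(k,w)$ is not one of its ends.

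Two distinct blocks have disjoint domains if they are vertex blocks with different first indices, or if they are an edge block and one of its ends. In every other case their domains have infinite intersection.

The *points* of a set of blocks are those occurring in its vertex blocks or in the ends of its edge blocks. The set is *admissible* if its blocks have pairwise disjoint domains and its points form a clique. An admissible set has at most three points, and its subsets are admissible.

**The model.** A world of $\mathcal M_n$ is a partial function $h:Loc\rightharpoonup D$ that differs by finitely many cells from the union of an admissible set. Below, "almost" means up to a finite set.

The admissible set is determined by $h$, since it consists of the blocks almost contained in $h$. Call it $s(h)$, and write $pt(h)$ for its points. Define $h_1\circ h_2=h_1\cup h_2$ when the domains are disjoint and $pt(h_1)\cup pt(h_2)$ is a clique. In that case $s(h_1\circ h_2)$ is the disjoint union of $s(h_1)$ and $s(h_2)$.

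Associativity holds because subsets of cliques are cliques. For cross-split, take intersections: if $g$ and $g'$ are parts of one world, then $g\cap g'$ is almost the union of $s(g)\cap s(g')$. The other axioms are immediate.

Interpret $\mapsto$ by singletons. Then $gr(h)=h$, so (Ext) holds. The theory $\mathcal C$ also holds, with the spare pieces witnessing Formula 5.

**The model refutes $F_n$.** If $g\Vdash B_i^p$, then $s(g)=\{(i,u)\}$ for some $u$ with $\mu(u)=p$. Conversely, each block $(i,u)$ satisfies $B_i^{\mu(u)}$.

Let $g$ be a composition of worlds satisfying $B_i$ and $B_j$, with points $u$ and $u'$. We claim that $g\Vdash W_a$ iff $\chi(u,u')=a$.

A witness for $W_a$ must almost contain an edge block of value $c_a$. As the witness is disjoint from $g$, that block has ends $(i,u)$ and $(j,u')$. Conversely, the edge block with these ends becomes a witness after deleting its finitely many addresses in $\mathrm{dom}\,g$, none of which lies in $Q_0$.

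Now (R1) is witnessed by $(1,u)\cup(2,u)\cup(3,u)$ with $\mu(u)=p$. Formula (R2) holds because points with different marks are distinct. Formula (R3) holds because colour $0$ means equality. Formula (R4) holds because $U$ has no monochromatic triangle.

**Symmetries.** A *symmetry* is a permutation $\gamma$ of $D$ that preserves each region and fixes every non-address. It acts on heaps by renaming addresses and values. A bijection $\theta$ between cliques that preserves marks and colours acts on blocks by renaming points.

Write $(h,\vec a)\approx(h',\vec a')$ if there are such maps $\gamma$ and $\theta:pt(h)\to pt(h')$ with

$$h'=\gamma h,\qquad\vec a'=\gamma\vec a,\qquad s(h')=\theta s(h).$$

Within a world, a block is determined up to finitely many cells by its value and the regions it meets. Both $\gamma$ and $\theta$ preserve these data. Hence $\gamma b$ is almost $\theta b$ for each $b\in s(h)$. It follows that $\gamma$ maps each decomposition of $h$ to a decomposition of $h'$, with corresponding parts related by $\approx$.

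*Claim 1.* Let $(h,\vec a)\approx(h',\vec a')$ via $\gamma,\theta$, and let $h_2=h\circ h_1$. Let $\theta_2$ extend $\theta$ to an embedding of $pt(h_2)$ into $U$. Then there are worlds $h_1'$ and $h_2'=h'\circ h_1'$ such that $s(h_j')=\theta_2s(h_j)$ and $(h_j,\vec a)\approx(h_j',\vec a')$ for $j=1,2$.

*Proof.* Let $Z$ consist of $\mathrm{dom}\,h'$, the finitely many values of $h'$, and $\vec a'$. For each $i$, compare the two families of sets

$$(\mathrm{dom}\,\gamma b\cap Y_i)\setminus Z\qquad\text{and}\qquad(\mathrm{dom}\,\theta_2b\cap Y_i)\setminus Z,\qquad b\in s(h_1).$$

Each family is pairwise disjoint. Removing $Z$ deletes only finitely many elements from each member, because $s(h_2)$ and $\theta_2s(h_2)$ are admissible. Corresponding members are both empty or both infinite. Each family has infinite complement in $Y_i\setminus Z$, because of the spare piece or its image under $\gamma$.

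So some permutation of $Y_i\setminus Z$ maps the first family onto the second, member by member. Combine these three permutations with the identity elsewhere to obtain a symmetry $\delta$. It fixes $h'$ and $\vec a'$, and $\delta\gamma b$ is almost $\theta_2b$ for every $b\in s(h_1)$. Take $h_j'=\delta\gamma h_j$. ∎

*Claim 2.* Pairs related by $\approx$ satisfy the same plain formulae.

*Proof.* Use induction on formulae, noting that $\approx$ is symmetric. Atoms and quantifiers are handled by $\gamma$, and $*$ by the remark on decompositions. For a wand, the extension property supplies $\theta_2$, and Claim 1 transfers any counterexample. For a diamond, do the same with $h=h'=\epsilon$. ∎

**Derivations with few labels.** Let $\sigma$ have a derivation as in the lemma, and suppose that an instance of it fails in $\mathcal M_n$. Fix values for the extra free variables of this instance, and interpret each letter by the formula substituted for it. Then $\sigma$ fails at some world. Claim 2 applies to formulae containing letters, provided the fixed values are included in $\vec a$.

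Call a mapping of the derivation's labels to worlds *coherent* if the points of all these worlds together form a clique. This clique has at most $3m$ points. The root is falsified by a coherent mapping, which sends its label to a world refuting $\sigma$ and all other labels to $\epsilon$.

We show that coherent falsifiability passes from each conclusion to one of its premises. For rules that introduce no fresh label, including Ext, the usual soundness argument leaves the mapping unchanged. For $*L$, $A$ and $CS$, the new worlds are parts of old ones, so they contribute no new points.

For HC, if the two domains meet, the second premise is falsified. Otherwise the two worlds compose, by coherence, and their composition contributes no new points.

Consider $\mathbin{-\!*}R$ at a world $h$, with a counterexample $h_2=h\circ h_1$. Let $K\supseteq pt(h)$ be the current clique. Adjoin to $K$ new copies of the points of $pt(h_2)\setminus pt(h)$, so that together with $pt(h)$ they form a copy of $pt(h_2)$.

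Join each new point to each point of $K\setminus pt(h)$. Give these joining edges pairwise distinct colours that do not occur within $pt(h_2)$. There are at most $9m$ such edges and at most three excluded colours, so this is possible.

The resulting complete graph has no monochromatic triangle. A triangle without a joining edge lies in $K$ or in the copy of $pt(h_2)$. In a triangle with a joining edge, the other edge at its new endpoint has a different colour.

By the extension property, this graph embeds into $U$ over $K$. We obtain an embedding $\theta_2$ of $pt(h_2)$ that fixes $pt(h)$ and whose image forms a clique with $K$. Apply Claim 1 with $\gamma$ and $\theta$ the identity, and with $\vec a$ containing the fixed values and the values of the free variables of the principal formula. By Claim 2, the worlds $h_1'$ and $h_2'$ again form a counterexample. Assigning them to the two fresh labels preserves coherence.

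The rule $\Diamond L$ is treated in the same way, with $h=\epsilon$.

Following falsified premises upwards, we reach a closed sequent that is falsified, which is impossible. Hence every instance of $\sigma$ is true in $\mathcal M_n$. ∎
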